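# Tight Bounds for Time Scale Generation from Few Phase Comparisons in Homogeneous Atomic Clock Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this article, we determine how far the measurement load of the structured Kalman filter of Yan et al. can be reduced. That filter compares $m-1$ clocks with a reference clock at every step. We keep its cost function and its model of $m$ identical Gaussian clocks of order $n$, with independent, identically distributed centered initial errors, but allow only $\rho$ comparisons per step, where $1\le\rho\le(m-1)/2$. The time scale must be generated in real time as a correction to the reference clock. Over all adaptive schedules and nonlinear algorithms, the least long-run excess cost per step is of order $m^{2n-2}/\rho^{2n-1}$ for $n\ge2$. For $n=1$ it is of order $\rho^{-1}\ln^2(m/\rho)$, and as $m/\rho\to\infty$ the constant is exactly $3/\pi^2$ times the one-step phase variance. The matching schedules read identical clocks at very unequal rates. For $\rho=1$, reading them in turn is polynomially worse.

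## I. Introduction

An ensemble of atomic clocks keeps better time than any of its members because their independent noises average out. Only phase differences can be measured, so the ensemble time is delivered as a computed correction to one physical clock. The standard tool for computing it is the conventional Kalman filter (CKF) [2], applied to a chain-of-integrators clock model [3].

Yan et al. [1] embedded the CKF in a family of structured Kalman filters indexed by a matrix $\varGamma$. For identical clocks with symmetric initial errors, they showed that $\varGamma=0$, which reproduces the CKF time scale, minimizes a cost built from the mean and the variance of the atomic time. They also noted that this optimal atomic time does not depend on the measurement noise. In fact, its predicted ensemble deviation uses no measurements at all. Yet the generated time contains the average of all $m$ clock readings, which takes $m-1$ comparisons per step to form. Since the cost cannot be lowered, the remaining question is how many of these comparisons are needed.

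Later work treats other algorithms, weights and clock types [4]–[6]. In [4] and [5] there are still $m-1$ comparisons in every step. Filters that tolerate missing readings have long been available [7], but we know of no tight bound on the accuracy that a given number of comparisons allows.

The question is one of sensor scheduling [8]–[10]. The closest result is that of Ramakanth, Tripathi and Modiano [11]. For correlated random walks, they show that scheduling by the age of the last reading is nearly optimal for the sum of the individual errors. A time scale depends on the error of the *average*, and we find that this changes the answer.

In this paper, we prove matching lower and upper bounds on the long-run excess over the optimal cost of [1], for identical Gaussian clocks and $\rho\le(m-1)/2$ comparisons per step against a reference clock. For $\rho=1$ and $m\to\infty$ they read as follows, where $\sigma_1^2$ is the one-step phase variance.

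| Clock order | Best algorithm | Round robin (oldest first), any filter |
|---|---|---|
| $n=1$ | $(3/\pi^2+o(1))\,\sigma_1^2\ln^2m$ | at least of order $m^{1/2}$ |
| $n\ge2$ | of order $m^{2n-2}$ | at least of order $m^{2n-2+1/(2n)}$ |

Several tools are borrowed. The reduction of adaptive schedules to fixed ones goes back to [8]. For $n=1$, our arguments follow the analogy between estimation variance and electrical resistance [12], and use the logarithmic test function of planar potential theory [13]. Our dyadic repair step resembles the tree counters of differential privacy [14], where a squared logarithm with an explicit constant also occurs [15]. Cascades of clocks were used for a different purpose in [16].

**Notation.** The mean and variance are $\mathbb E$ and $\mathbb V$, and $\|X\|:=(\mathbb E X^2)^{1/2}$. The norm of $\ell^2$ or $L^2$ is $\|\cdot\|_2$. We write $[x]_+:=\max(x,0)$, $*$ for convolution of sequences, and $\mathbf 1_\ell$ for the indicator of $\{0,\dots,\ell-1\}$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the model parameters $n,\tau,q_1,\dots,q_n,r$. Throughout, $M:=m-1\ge1$.

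## II. Preliminaries and Problem

Consider the $n$th order homogeneous ensemble of [1], with sampling interval $\tau$ and noise intensities $q_1^2,\dots,q_n^2$, where $q_n>0$. Measure time in steps, and subtract from each clock the deterministic prediction given by the initial guess. The time deviation of clock $j$ and its comparison with the reference clock $m$ are then

$$
x^j(t)=p^j(t)+\sum_{i=1}^n\sigma_i\int_0^t\frac{(t-s)^{i-1}}{(i-1)!}\,dB_i^j(s),\tag{1}
$$

$$
y^j[k]=x^j(k)-x^m(k)+w^j[k],\qquad j=1,\dots,M.\tag{2}
$$

Here $\sigma_i^2:=q_i^2\tau^{2i-1}$, the $B_i^j$ are standard Brownian motions, and $w^j[k]\sim\mathcal N(0,r^2)$ with $r\ge0$. The polynomial $p^j$ has degree less than $n$ and carries the initial error. All these objects are independent.

We take the $p^j$ to be identically distributed centered Gaussian polynomials. This is the condition of [1, Theorem 2], after the known mean has been moved into the initial guess.

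The atomic time ${\rm TA}[k]$ is the error of the generated clock reading. The cost of [1] is

$$
J_T:=\sum_{k=0}^T\Big(\delta_1(\mathbb E\,{\rm TA}[k])^2+\delta_2\mathbb V[{\rm TA}[k]]\Big).
$$

We allow any $\delta_1\ge0$, assume $\delta_2>0$, and normalize $\delta_2=1$. The optimal structured filter has the atomic time

$$
z[k]:=\frac1m\sum_{j=1}^mx^j(k)
$$

by [1, Theorems 1 and 2]. We denote its cost by $J_T^0$.

For a positive integer $\rho$, a *$\rho$-algorithm* acts as follows at step $k$. It selects a set $S_k\subset\{1,\dots,M\}$ using the earlier readings and, if it wishes, an independent random seed. It reads $y^j[k]$ for $j\in S_k$. It then adds to the reference clock a correction $u[k]$, which may be any square-integrable function of the seed and the readings so far. The budget is

$$
N_T:=\sum_{k=0}^T|S_k|\le\rho(T+1)\quad\text{for all }T.
$$

The resulting atomic time is

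$$
{\rm TA}[k]=x^m(k)+u[k]=z[k]+(u[k]-d[k]),\qquad d[k]:=z[k]-x^m(k).\tag{3}
$$

*Problem:* Find the infimum $\Delta^*(m,\rho)$, over all $\rho$-algorithms, of the excess cost

$$
\Delta:=\limsup_{T\to\infty}\frac{J_T-J_T^0}{T+1}.
$$

## III. Proposed Multirate Schemes

This section describes three schemes. Each has a fixed periodic schedule with at most $\rho$ readings in every step, and a correction that is linear in the readings. Corrections are set to zero until enough readings exist. The *error* of a scheme is $\limsup_{k\to\infty}\|u[k]-d[k]\|$. To *serve* a group of clocks means to read its next member in cyclic order.

### A. Cascade scheme ($\rho=1$, any $n$)

Here a small group that is read often bridges the gaps between the readings of a larger group.

*1) Groups:* Let $h:=\lceil\log_{16}M\rceil$ and $m_i:=\lceil16^{-i}M\rceil$. For $0\le i\le h$, group $i$ consists of clocks $1,\dots,m_i$. Group $h+1$ consists of the reference clock, so its size is also $m_{h+1}=1$.

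*2) Schedule:* Serve group $i\le h$ at the steps $k\equiv2^i \pmod{2^{i+1}}$. It reads each of its members with period $\ell_i:=2^{i+1}m_i$.

*3) Correction:* For a sequence $\varphi$, interpolate $\varphi$ by a polynomial of degree less than $n$ at the last $n$ steps, up to $k$, at which group $i$ read clock $j$. Let $(E_{ij}\varphi)[k]$ be the value of this polynomial at $k$. Set $u_{h+1}:=0$ and

$$
u_i:=u_{i+1}+\frac1{m_i}\sum_{j=1}^{m_i}E_{ij}(y^j-u_{i+1}),\qquad u:=\frac Mm\,u_0.\tag{4}
$$

### B. Logarithmic scheme ($n=1$, fixed $\rho$, large $m$)

Fix a smooth function $\phi$ on $\mathbb R$ with compact support in $(0,\infty)$ such that

$$
\int_0^\infty\phi(x)\ln(1+1/x)\,dx=1.\tag{5}
$$

Let $\Lambda:=\ln m$, $\epsilon:=\Lambda^{-1/2}$ and $K:=\lfloor\epsilon^{-1}\ln(m/\Lambda^2)\rfloor$. Let $H$ be the power of two in $(m/4,m/2]$.

*1) Groups:* Form three families from clocks $1,\dots,M$:

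- $K$ disjoint *main groups* of sizes $\ell_i:=\lceil e^{\epsilon i}\rceil$, $i=1,\dots,K$;
- disjoint *repair groups* of sizes $1,2,4,\dots,H$;
- the *full group* of all $M$ clocks.

The families may overlap one another. They exist for large $m$, since $\sum_i\ell_i\le2m\Lambda^{-1/2}\le M$ and $2H-1\le M$.

*2) Schedule:* Divide time into frames of $P:=\lceil(K+\log_2H+2)/\rho\rceil$ steps. Serve every group once per frame, at most $\rho$ groups per step. Coinciding requests share one reading.

*3) Weights:* Give main group $i$ the weights

$$
I_i(a):=\epsilon\int_{a/\ell_i}^{(a+1)/\ell_i}\phi(x)\,dx .
$$

Define sequences that vanish for $a<0$ by

$$
\chi(a):=\frac{[M-1-a]_+}{m}\quad(a\ge0),\qquad b:=\chi-\sum_{i=1}^K\mathbf 1_{\ell_i}*I_i.\tag{6}
$$

Give the repair group of size $\ell$ the weights

$$
I'_\ell(a):=\frac{b(a)-b(a-\ell)}{2\ell}\quad(\ell<H),\qquad I'_H:=\frac bH .
$$

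*4) Correction:* At step $k$, number the completed frames backward by $a=0,1,\dots$. For a group of size $\ell$ with weights $I$, let $Y_a$ be its reading in frame $a$, and put

$$
U:=\sum_{a\ge0}I(a)(Y_{a+\ell}-Y_a).
$$

The correction is

$$
u[k]:=\frac1m\sum_{a=0}^{M-1}Y_a^{\rm full}-\sum_{\rm main}U-\sum_{\rm repair}U.\tag{7}
$$

### C. Split scheme ($\rho\ge s(\rho_0+1)$, $s\le M/2$)

Partition clocks $1,\dots,M$ into $s$ blocks of sizes $\lfloor M/s\rfloor$ or $\lceil M/s\rceil$. In each block $\mathcal B$, read one clock $j_{\mathcal B}$ at every step and treat it as a local reference. Run one of the above schemes with budget $\rho_0$ on the differences $y^j-y^{j_{\mathcal B}}$, and call its correction $u_{\mathcal B}$. Set

$$
u:=\sum_{\mathcal B}\frac{|\mathcal B|}{m}\big(u_{\mathcal B}+y^{j_{\mathcal B}}\big).
$$

## IV. Main Results

We begin with two lemmas that apply to every algorithm. For a fixed schedule $S$, let $V_k(S)$ be the conditional variance of $d[k]$ given the readings up to step $k$.

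**Lemma 1.** *Every algorithm satisfies*

$$
J_T-J_T^0\ge\mathbb E\sum_{k=0}^TV_k(S),
$$

*where $S$ is the schedule that it realizes. A scheme with error $e$ has $\Delta\le e^2$.*

*Proof.* The process $z$ is uncorrelated with all differences $x^j-x^m$ and all measurement noises. By joint Gaussianity it is independent of them, and hence of $u-d$. Thus (3) gives

$$
\mathbb V[{\rm TA}[k]]=\mathbb V[z[k]]+\mathbb V[u[k]-d[k]].
$$

Schemes have $\mathbb E\,{\rm TA}[k]=0$, which proves the second claim.

For the first claim, fix the seed and a possible schedule $S'$ up to step $k$. The event $\{S=S'\}$ is determined by the readings listed in $S'$, and on this event so is $u[k]$. Moreover, $d[k]$ is a function of these readings plus an independent centered variable of variance $V_k(S')$. For every constant $c$, therefore,

$$
\mathbb E\big[(u[k]-d[k]-c)^2;\ S=S'\big]\ge V_k(S')\Pr(S=S').
$$

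Sum over $S'$, average over the seed, and take $c=\mathbb E[u[k]-d[k]]$. ∎

**Lemma 2.** *Fix a schedule, a step $k$ and an index $i\le n$. Let $f^1,\dots,f^m$ be $i$-fold integrals from $0$ of functions in $L^2[0,k]$. Suppose that $f^j(t)=f^m(t)$ whenever clock $j$ is read at a step $t\le k$. Then $\sigma_i^2D_k^2\le\mathcal E_kV_k$, where*

$$
D_k:=f^m(k)-\frac1m\sum_{j=1}^mf^j(k),\qquad \mathcal E_k:=\sum_{j=1}^m\big\|(f^j)^{(i)}\big\|_2^2 .
$$

*Proof.* The variable $G:=\sum_j\int_0^k(f^j)^{(i)}dB_i^j$ has variance $\mathcal E_k$. By (1), its covariance with $x^j(t)$ is $\sigma_if^j(t)$. So $G$ is uncorrelated with every reading, and its covariance with $d[k]-\mathbb E[d[k]\mid\text{readings}]$ is $-\sigma_iD_k$. Apply the Cauchy–Schwarz inequality. ∎

We use these lemmas as follows. Suppose that test functions are chosen for all $k\ge k_0$ so that, uniformly over the possible schedules,

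$$
\sum_{k=k_0}^TD_k\ge(\bar D-o(1))T,\qquad\sum_{k=k_0}^T\mathcal E_k\le(\bar{\mathcal E}+o(1))T .
$$

Lemma 2 gives $\sigma_i\sum D_k\le(\sum\mathcal E_k)^{1/2}(\sum V_k)^{1/2}$, so Lemma 1 yields

$$
\Delta\ge\sigma_i^2[\bar D]_+^2/\bar{\mathcal E}.\tag{8}
$$

The next three lemmas bound the errors of the proposed schemes.

**Lemma 3.** *The error of the cascade scheme is finite for every $n$, and is $O(m^{n-1})$ for $n\ge2$.*

*Proof.* Let $z_i$ be the mean time deviation of group $i$, and let $e_i:=x^m+u_i-z_i$. Then $e_{h+1}=0$ and $u-d=(M/m)e_0$. Substituting $y^j-u_{i+1}=x^j-z_{i+1}-e_{i+1}+w^j$ in (4) gives

$$
e_i=\frac1{m_i}\sum_{j=1}^{m_i}\Big[(1-E_{ij})(e_{i+1}+z_{i+1}-x^j)+E_{ij}w^j\Big].
$$

The operator $E_{ij}$ extrapolates from $n$ equally spaced nodes by less than one spacing. Its Lagrange weights therefore have absolute sum at most $2^n-1$.

The operator $1-E_{ij}$ annihilates polynomials of degree less than $n$ and involves only the window $[k-n\ell_i,k]$. By (1), each clock is, on this window, such a polynomial plus a centered remainder of norm $O(\ell_i^{n-1/2})$. The remainders of different clocks are independent.

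Hence the terms in $z_{i+1}$ contribute $O(\ell_i^{n-1/2}m_{i+1}^{-1/2})$. The terms in $x^j$ contribute $O(\ell_i^{n-1/2}m_i^{-1/2})$, and those in $w^j$ contribute $O(1)$. With $\bar e_i:=\limsup_k\|e_i[k]\|$, and since $\ell_i\ge m_i\ge m_{i+1}$, we obtain

$$
\bar e_i\le2^n\bar e_{i+1}+O\big(\ell_i^{n-1/2}m_{i+1}^{-1/2}\big).
$$

For $i\le h$ we have $m_i\le16^{1-i}M$ and $m_{i+1}\ge16^{-1-i}M$. It follows that

$$
\bar e_0\lesssim\sum_{i=0}^h2^{ni}\,2^{(n-1/2)i}\,(16^{-i}M)^{n-1}=M^{n-1}\sum_{i=0}^h2^{(7/2-2n)i}.
$$

The last sum is bounded for $n\ge2$. ∎

**Lemma 4.** *Let $n=1$, and fix $\rho$ and $\phi$. As $m\to\infty$, the squared error of the logarithmic scheme is at most*

$$
\big(\|\phi\|_2^2+o(1)\big)\,\frac{\sigma_1^2\ln^2m}{\rho}.
$$

*Proof.* Constants in this proof may also depend on $\rho$ and $\phi$. Note that $\epsilon K\sim\Lambda$ and $P\sim K/\rho\sim\Lambda^{3/2}/\rho$.

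Let $X_a^j$ be the deviation of clock $j$ at the last step of frame $a$. Put $\xi_a:=X_a^m-X_{a+1}^m$ and $\langle f,\xi\rangle:=\sum_af(a)\xi_a$. A reading of clock $j$ in frame $a$ has the form

$$
Y_a=X_a^j-X_a^m+\zeta_a,
$$

where $\zeta_a$ has variance $O(P)$ and depends only on the noises within frame $a$. For a given group, the $\zeta_a$ are thus independent.

A group of size $\ell$ reads the same clock $j(a)$ in frames $a$ and $a+\ell$. Therefore

$$
U=\langle\mathbf 1_\ell*I,\xi\rangle-\sum_aI(a)\big(X_a^{j(a)}-X_{a+\ell}^{j(a)}\big)+\sum_aI(a)(\zeta_{a+\ell}-\zeta_a).\tag{9}
$$

The increments in the second term belong to different clocks or to disjoint time intervals. That term has variance $\sigma_1^2P\ell\|I\|_2^2$, and such terms are independent for disjoint groups. The third term has norm $O(\sqrt P\|I\|_2)$.

*Full group.* Since $X_0^m-X_a^m=\xi_0+\dots+\xi_{a-1}$,

$$
\frac1m\sum_{a=0}^{M-1}Y_a^{\rm full}-d[k]-\langle\chi,\xi\rangle=\frac1m\sum_{a=0}^{M-1}\big(X_a^{j(a)}-x^{j(a)}(k)+\zeta_a\big)+\frac Mm\big(x^m(k)-X_0^m\big).
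$$

The variables $X_a^{j(a)}-x^{j(a)}(k)$ are independent and have variance at most $\sigma_1^2MP$. So the right side has norm $O(\sqrt P)=o(\Lambda)$.

*Main groups.* The Cauchy–Schwarz inequality gives $\ell_i\|I_i\|_2^2\le\epsilon^2\|\phi\|_2^2$. In particular,

$$
\sum_i\|I_i\|_2\le\epsilon\|\phi\|_2\sum_{i\ge1}e^{-\epsilon i/2}\le2\|\phi\|_2 .
$$

By (6) and (9),

$$
\Big\|\sum_{\rm main}U-\langle\chi-b,\xi\rangle\Big\|\le\sigma_1\epsilon\sqrt{PK}\,\|\phi\|_2+O(\sqrt P)=\big(\|\phi\|_2+o(1)\big)\frac{\sigma_1\Lambda}{\sqrt\rho}.\tag{10}
$$

*Size of the residual.* Let $g(s):=\int_{e^s-1}^{e^s}\phi(x)\,dx$. This function is smooth and is supported in some interval $[-R,R]$. Fubini's theorem and (5) give $\int g=1$. We have $b(a)=\beta(a+1)$ for $a\ge0$, where

$$
\beta(x):=\frac{[M-x]_+}{m}-c(x),\qquad c(x):=\epsilon\sum_{i=1}^Kg(\ln x-\ln\ell_i).
$$

The function $xc'(x)$ is the same sum with $g'$ in place of $g$.

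Since $0\le\ln\ell_i-\epsilon i\le e^{-\epsilon i}$, only the $O(1/\epsilon)$ indices with $|\ln x-\epsilon i|\le R+1$ matter. Hence both sums are $O(1)$, and replacing $\ln\ell_i$ by $\epsilon i$ changes them by $O(1/x)$.

In the range $R\le\ln x\le\epsilon K-R$, the modified sums extend over all integers $i$ without change. They are then Riemann sums for $\int g=1$ and $\int g'=0$, with errors $O(\epsilon)$. In this range we also have $x/m\le\Lambda^{-2}$, so

$$
|\beta(x)|+x|\beta'(x)|\lesssim\epsilon+1/x .
$$

The rest of $[1,m]$ has logarithmic length $O(\ln\Lambda)$, and there the left side is $O(1)$ almost everywhere. For large $m$, $\beta$ vanishes on $[M,\infty)$. Consequently,

$$
\Omega:=\sum_{a\ge0}\Big[\frac{b(a)^2}{a+1}+a\big(b(a+1)-b(a)\big)^2\Big]\lesssim\epsilon^2\Lambda+\ln\Lambda\lesssim\ln\Lambda .
$$

*Repair groups.* For $\ell<H$,

$$
\mathbf 1_\ell*I'_\ell=\frac{\mathbf 1_\ell*b}{\ell}-\frac{\mathbf 1_{2\ell}*b}{2\ell}.
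$$

Thus the sum of $\mathbf 1_\ell*I'_\ell$ over all repair groups telescopes to $b$. Next, split $\|I'_\ell\|_2^2$ at $a=2\ell$ and apply the Cauchy–Schwarz inequality to each part. This gives

$$
\ell\|I'_\ell\|_2^2\le\frac1\ell\sum_{a<2\ell}b(a)^2+\frac\ell4\sum_{a\ge\ell}\big(b(a+1)-b(a)\big)^2,\qquad\ell<H.
$$

Over powers of two, $\sum_{2\ell>a}1/\ell\le4/(a+1)$ and $\sum_{\ell\le a}\ell\le2a$. Also, $1/H\le4/(a+1)$ on the support of $b$. Hence $\sum_{\ell\le H}\ell\|I'_\ell\|_2^2\le8\Omega$. Since $\sum_\ell1/\ell\le2$, it follows that $\sum_\ell\|I'_\ell\|_2\le4\sqrt\Omega$. By (9),

$$
\Big\|\sum_{\rm repair}U-\langle b,\xi\rangle\Big\|\lesssim\sqrt{P\ln\Lambda}=o(\Lambda).\tag{11}
$$

The terms in $\xi$ cancel in (7). The bound for the full group, (10), (11) and the triangle inequality complete the proof. ∎

**Lemma 5.** *The bounds of Lemmas 3 and 4 hold within each block of the split scheme. If every block has error at most $e$, the squared error of the split scheme is at most $\lceil M/s\rceil(e+r)^2/m$.*

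*Proof.* Within a block, the measurement noises are $w^j-w^{j_{\mathcal B}}$. They have variance $2r^2$ and are independent of the clocks and across steps. The two proofs above use nothing more.

The variable $u_{\mathcal B}+y^{j_{\mathcal B}}$ estimates the block mean minus $x^m$ with error at most $e+r$. This error is centered and involves only the clocks and measurement noises of the block. The errors of different blocks are therefore independent. Finally, $\sum_{\mathcal B}(|\mathcal B|/m)^2\le\lceil M/s\rceil/m$. ∎

We now state the limits. Let $a_j(k)$ be the *age* of clock $j$ at step $k$, that is, the time since its last reading, or $k$ if it has not been read.

**Theorem 1.** *Consider the ensemble of Section II with $n\ge2$ and $1\le\rho\le M/2$. Then*

$$
\Delta^*(m,\rho)\asymp\frac{m^{2n-2}}{\rho^{2n-1}}.
$$

*The lower bound also holds for $n=1$.*

*Proof.* Apply Lemma 2 with $i=n$ and $f^m=0$. For $j<m$, let $(f^j)^{(n)}(t)$ equal $(k-t)^{n-1}/(n-1)!$ for $t>k-a_j(k)$, and zero before. Then $f^j(k)=\|(f^j)^{(n)}\|_2^2$, and we get

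$$
V_k\ge\frac{\sigma_n^2}{(2n-1)((n-1)!)^2\,m^2}\sum_{j<m}a_j(k)^{2n-1}.
$$

Let $A:=\lfloor M/(2\rho)\rfloor\ge M/(4\rho)$. Among the pairs $(j,k)$ with $k\le T$, at most $A(N_T+M)\le M(T+1)/2+AM$ have age less than $A$. So asymptotically at least half of the pairs have age at least $A$, and Lemma 1 gives the lower bound.

For $\rho=1$, the upper bound follows from Lemma 3. For $\rho\ge2$, use Lemma 5 with $\rho_0=1$ and $s=\lfloor\rho/2\rfloor$. The blocks have size $O(m/\rho)$, so $\Delta\lesssim\rho^{-1}(m/\rho)^{2n-2}$. ∎

For $n=1$, the ages account for an excess of only order $1/\rho$. The true limit is larger, because the wander of the reference clock must be tracked at all time scales at once.

**Theorem 2.** *Consider the ensemble of Section II with $1\le\rho\le M/2$, and let $\lambda:=m/\rho$. For every $n$ and every $\theta\ge1$,*

$$
\Delta^*(m,\rho)\ge\sigma_1^2\,\frac{\big[(1-\frac1m)\ln(\lambda/\theta)-1\big]_+^2}{\pi^2\rho/3+1/\theta}.\tag{12}
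$$

*If $n=1$, then $\Delta^*(m,\rho)\asymp\rho^{-1}\ln^2\lambda$. Moreover, for $n=1$ and fixed model parameters, as $\lambda\to\infty$ and uniformly in $\rho$,*

$$
\Delta^*(m,\rho)=\Big(\frac3{\pi^2}+o(1)\Big)\frac{q_1^2\tau}{\rho}\,\ln^2\frac m\rho .\tag{13}
$$

*Proof.* Both directions rest on the integral

$$
\int_0^\infty\ln^2(1+1/x)\,dx=\int_0^1\frac{\ln^2t}{(1-t)^2}\,dt=\sum_{j\ge1}\frac2{j^2}=\frac{\pi^2}3.\tag{14}
$$

First, we prove (12). Let $\psi(a):=[\ln(\lambda/(a+\theta))]_+$. For $k\ge\lambda$, let $f^m$ be piecewise linear with $f^m(t)=\psi(k-t)$ at the integers $t\in[0,k]$. Then $f^m(0)=0$. For $j<m$, let $f^j$ interpolate $f^m$ linearly between step $0$ and the successive readings of clock $j$ up to $k$, and let it be constant afterward. Lemma 2 applies with $i=1$.

We have $0\le\psi(a)-\psi(a+\ell)\le\ln(1+\ell/(a+\theta))$. Hence the reference clock contributes to each $\mathcal E_k$ at most

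$$
\sum_{a\ge0}\ln^2\Big(1+\frac1{a+\theta}\Big)\le\int_\theta^\infty\frac{dx}{x^2}=\frac1\theta .
$$

A reading at a step $t>0$ closes one linear piece, of some length $\ell$. This piece enters $\mathcal E_k$ only for $k\ge t$. By (14), its contribution summed over all such $k$ is at most

$$
\frac1\ell\sum_{a\ge0}\ln^2\Big(1+\frac\ell{a+1}\Big)\le\frac1\ell\int_0^\infty\ln^2\Big(1+\frac\ell x\Big)dx=\frac{\pi^2}3 .
$$

This bound does not depend on $\ell$, so no choice of schedule can extract more from one reading. We may thus take $\bar{\mathcal E}=\pi^2\rho/3+1/\theta$.

Next,

$$
D_k=\Big(1-\frac1m\Big)\psi(0)-\frac1m\sum_{j<m}\psi(a_j(k)).
$$

A clock that has not been read contributes $\psi(k)=0$. Each reading contributes to $\sum_k\sum_j\psi(a_j(k))$ at most

$$
\sum_{a\ge0}\psi(a)\le\int_0^\lambda\ln(\lambda/x)\,dx=\lambda .
$$

Since $\lambda N_T\le m(T+1)$, we may take $\bar D=(1-1/m)\ln(\lambda/\theta)-1$. Now (8) gives (12).

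The choice $\theta=\ln\lambda$ gives the lower bound in (13). For bounded $\lambda$, Theorem 1 gives $\Delta^*\gtrsim1/\rho$. So the lower bound of order $\rho^{-1}\ln^2\lambda$ holds throughout.

We turn to the upper bounds for $n=1$. Lemma 4, together with Lemma 3 for bounded $m$, gives a scheme with $\rho=1$ and error $O(\ln m)$ for every $m\ge2$. For $\rho\ge2$, Lemma 5 with $\rho_0=1$ and $s=\lfloor\rho/2\rfloor$ then gives $\Delta^*\lesssim\rho^{-1}\ln^2\lambda$.

By (14) and the density of smooth compactly supported functions in $L^2(0,\infty)$, the infimum of $\|\phi\|_2^2$ under (5) is $3/\pi^2$. Thus Lemma 4 proves (13) for fixed $\rho$.

If $\rho\to\infty$ and $\lambda\to\infty$, fix $\rho_0$ and take $s=\lfloor\rho/(\rho_0+1)\rfloor$. The block sizes are asymptotic to $(\rho_0+1)\lambda$, so Lemmas 4 and 5 give

$$
\Delta^*\le\big(\|\phi\|_2^2+o(1)\big)\,\frac{\rho_0+1}{\rho_0}\cdot\frac{\sigma_1^2\ln^2\lambda}{\rho}.
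$$

Now let $\rho_0\to\infty$ and $\|\phi\|_2^2\to3/\pi^2$. Every sequence of pairs $(m,\rho)$ has a subsequence on which $\rho$ is constant or tends to infinity, so (13) is uniform. ∎

**Remark 1.** The corrections (4) and (7) serve only to certify the schedules. The variable $d[k]$ is a linear function of the observable state in [1]. For a fixed schedule, its conditional mean is therefore given by the filtered estimate of the Kalman filter for the observable subsystem, with the unread rows deleted. This filter does at least as well as (4) and (7).

**Remark 2.** A comparison between two arbitrary clocks can be simulated from two noise-free readings against the reference, and our lower bounds hold for $r=0$. They therefore apply to arbitrary switching comparison networks, with $\rho$ replaced by $2\rho$. For $\rho\le M/4$, such networks cannot improve the orders in Theorems 1 and 2, and they can at most halve the constant in (13).

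The last result shows that evenly spaced readings cannot reach these limits. It covers round robin. It also covers reading all clocks together once every $M$ steps, which amounts to running the filter of [1] at a lower sampling rate.

**Theorem 3.** *Consider the ensemble of Section II and a $1$-algorithm in which any two readings of the same clock are at least $M$ steps apart. For all sufficiently large $m$,*

$$
\Delta\gtrsim m^{2n-2+1/(2n)}.
$$

*Proof.* Fix a smooth function $\eta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Let $W:=\lfloor M^{1-1/(2n)}\rfloor$. For $k\ge2M$, put $f^m(t):=\eta((t-k)/W)$. If clock $j$ was last read at a step $t_j>k-W$, put

$$
f^j(t):=f^m(t_j)\,\eta\big((t-t_j)/M\big).
$$

Otherwise put $f^j:=0$. All other readings occur at steps where both $f^j$ and $f^m$ vanish. So Lemma 2 applies with $i=n$.

Let $\nu_k$ be the number of clocks of age less than $W$. Then

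$$
D_k\ge1-\frac{1+\nu_k}m,\qquad\mathcal E_k\lesssim W^{1-2n}+\nu_kM^{1-2n},\qquad\sum_{k=2M}^T\nu_k\le W(T+1).
$$

For large $m$ we may take $\bar D=1/2$. Since $W^{2n}\le M^{2n-1}$, we may also take $\bar{\mathcal E}\lesssim W^{1-2n}$. By (8), $\Delta\gtrsim W^{2n-1}\asymp m^{2n-2+1/(2n)}$. ∎

## V. Numerical Example

This section evaluates closed-form expressions for $m=1000$ and $\rho=1$. No simulation is involved.

*1) Case 1:* Take the third-order clocks of [1], for which $\tau=1$, $q_1^2=2.9394\times10^{-10}$ and $r^2=10^{-12}$. With $\theta=1$, (12) shows that every $1$-algorithm has $\Delta\ge8.1\sigma_1^2>2.3\times10^{-9}$.

A time-sharing relaxation, in the spirit of [9], would instead let every clock be read at every step with noise variance $Mr^2$. The correction $\frac1m\sum_jy^j[k]$ would then have excess below $r^2=10^{-12}$. The relaxation thus underestimates the true limit by a factor above $2000$, and by (12) this factor is unbounded as $m\to\infty$.

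*2) Case 2:* Let $n=1$ and $r=0$, so that $d$ is a random walk with step variance $\sigma_1^2M/m$. Reading all clocks once every $M$ steps gives $\Delta=\sigma_1^2M(M-1)/(2m)\approx498.5\sigma_1^2$. The leading term of (13) is about $14.5\sigma_1^2$.

*3) Discussion:* We do not claim that the logarithmic scheme reaches $14.5\sigma_1^2$ at this size. Its remainder (11) has relative order $(\ln m)^{-1/4}(\ln\ln m)^{1/2}$, which decays slowly. The lower bound (12), in contrast, holds at every size.

## VI. Conclusion

In this paper, we determined the price of realizing the optimal time scale of the structured Kalman filter with fewer comparisons. For identical Gaussian clocks and $\rho\le(m-1)/2$ comparisons per step against a reference clock, the least long-run excess cost is of order $m^{2n-2}/\rho^{2n-1}$ for $n\ge2$. For $n=1$ it is asymptotic to $3q_1^2\tau\ln^2(m/\rho)/(\pi^2\rho)$ as $m/\rho\to\infty$. Fixed multirate schedules with linear filters attain these limits, whereas round robin with one comparison per step does not. The exact constants for $n\ge2$ and for arbitrary comparison networks remain open.
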